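\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\unif}{\textsf{Unif}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sharp Bounds for Black Box \\ Perfect Simulation of Perpetuities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cloud and Huber gave an $O(\beta\ln(\beta))$ step method for the Vervaat
perpetuity with parameter $\beta$. Here this order is shown to be optimal
for black box samplers, which learn about the discount factor $W$ by drawing
copies of it and are charged only for those draws. For $\beta\geq7$, a
sampler that is exact for the Vervaat law and for one particular
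stochastically smaller law needs $\frac12\beta\ln(\beta)-6\beta$ draws on
average at the Vervaat law. For large $\beta$ this is matched to within
$O(\beta)$ by a sampler that is exact for every law with density at most
$\beta$ that agrees with the Vervaat law below $1/2$. For an unknown
$W\in[1/2,1]$ with density at most $B$, the same method takes
$O(\beta\ln(B))$ draws on average, where $\beta$ is the mean of the
perpetuity, and the optimal worst case cost is $B\ln(B)+O(B)$. If $W$ may lie
anywhere in $[0,1]$, logarithmic dependence on $B$ is impossible.
\end{abstract}

\section{Introduction}

This work concerns the cost of drawing exactly from the following
distributions.

\begin{definition}
Let $P$ be a law on $[0,1]$ with mean $\rho<1$, and let $W,W_1,W_2,\ldots$ be
independent, identically distributed (iid) draws from $P$. The
{\em perpetuity} with discount law $P$ is
\[
Y=\Pi_1+\Pi_2+\cdots,\qquad \Pi_n=W_1\cdots W_n.
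\]
\end{definition}

The mean of $Y$ will always be written $\beta$. So $\rho=\beta/(1+\beta)$ and
$\mean[1-W]=1/(1+\beta)$.

\subsection{Vervaat perpetuities}

\begin{definition}
The {\em Vervaat law} $P_\beta$ has density $\beta w^{\beta-1}$ on $[0,1]$.
Its perpetuity has mean $\beta$ and variance $\beta/2$.
\end{definition}

Devroye~\cite{devroye} simulated from these perpetuities by approximating
the density. Fill and Huber~\cite{fillh} used dominated coupling from the past
(cftp), at a cost that is superexponential in $\beta$, and Blanchet and
Sigman~\cite{blanchets} carried that approach to more general perpetuities.
Cloud and Huber~\cite{cloudh} let the update function depend on a lower
bounding process, and obtained $O(\beta\ln(\beta))$ expected steps.
Chi~\cite{chi} and Dassios, Qu and Lim~\cite{dassios} avoid the Markov chain
by using infinite divisibility, and the latter report faster running times.
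All of these methods use the law of $W$ explicitly.

It is easy to see why cftp with a lower process started at 0 meets
$\beta\ln(\beta)$. After $n$ steps that process has mean $\beta(1-\rho^n)$
and variance at most $\beta/2$. By Chebyshev's inequality, under any coupling
it equals $Y$ with probability at most $4/(\beta\rho^{2n})$, which is small
until $n=\frac12\beta\ln(\beta)-O(\beta)$. This says nothing about other
algorithms. For instance, $O(\beta)$ draws of $W$ locate the mean of $Y$ to
within a standard deviation, and an algorithm might start there.

\subsection{Black box samplers}

When $P$ is completely known, no draws of $W$ are needed, since inversion turns
one uniform into $Y$. So a bound that covers all algorithms has to ask for
exactness at more than one law. The model below follows work on Bernoulli
factories~\cite{keaneo} and on Markov chains that can only be
simulated~\cite{asmussen}.

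\begin{definition}
A {\em sampler} reads $W_1,W_2,\ldots$ up to a stopping time $T$ and then
returns a value $\hat Y$. It may use independent randomness and arbitrary
measurable operations for free. It is {\em exact} for $P$ if, when the $W_i$
are iid from $P$, $T$ is finite with probability 1 and $\hat Y\sim Y$. Its
{\em cost} at $P$ is $\mean_P[T]$.
\end{definition}

The aim here is to find the least possible cost. The letters $C$ and $c$
denote positive absolute constants that can change from line to line, and
$C_K$ may depend on $K$.

\begin{theorem}
\label{THM:vervaat}
Let $\mathcal V_\beta$ consist of the laws on $[0,1]$ with density at most
$\beta$ that agree with $P_\beta$ on $[0,1/2)$.
\begin{enumerate}
\item[(a)] For $\beta\geq7$ there is a $Q\in\mathcal V_\beta$, stochastically
smaller than $P_\beta$, such that every sampler exact for both $P_\beta$ and
$Q$ has
\[
\mean_{P_\beta}[T]\geq\tfrac12\beta\ln(\beta)-6\beta.
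\]
\item[(b)] For all sufficiently large $\beta$ there is a sampler exact on all
of $\mathcal V_\beta$ with
\[
\mean_{P_\beta}[T]\leq\tfrac12\beta\ln(\beta)+C\beta.
\]
\end{enumerate}
\end{theorem}

Note that the sampler in (a) may know $\beta$ and $Q$. The upper bound does
not depend on the special form of the Vervaat law.

\begin{theorem}
\label{THM:general}
For $B\geq4$, let $\mathcal C_B$ consist of the laws on $[1/2,1]$ with density
at most $B$.
\begin{enumerate}
\item[(a)] Every sampler exact on $\mathcal C_B$ has
$\mean_P[T]\geq0.7\beta\ln(B/(20\beta))$ for every $P\in\mathcal C_B$, and
$\mean_P[T]\geq B\ln(B)-CB$ for some $P\in\mathcal C_B$.
\item[(b)] There is a sampler exact on $\mathcal C_B$ with
\[
\mean_P[T]\leq\min\{C\beta\ln(B),\ B\ln(B)+CB\}
\quad\text{for every }P\in\mathcal C_B.
\]
\end{enumerate}
\end{theorem}

The logarithmic dependence on $B$ needs some assumption about small values
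of $W$.

\begin{theorem}
\label{THM:small}
Let $B\geq64$. Every sampler exact for all laws on $[0,1]$ with density at
most $B$ has cost at least $\sqrt B/8$ at $\unif([0,4/B])$, a law for which
$\beta<1$.
\end{theorem}

The upper bounds count only draws of $W$. Their constants are very large, and
no claim is made about the amount of arithmetic.

Section~\ref{SEC:method} builds the sampler and shows that it is exact,
Section~\ref{SEC:runtime} bounds its cost, and Section~\ref{SEC:lower}
contains the lower bounds.

\section{The method}
\label{SEC:method}

Fix an integer $k\geq2$ so large that $k!\geq4a^{40}$, where $a=2^{4k+5}$, and
let $c_0=1/(32(k+1))$. Both upper bounds come from the next result.

\begin{theorem}
\label{THM:upper}
Let $B\geq4$, and let $\nu$ be a measure on $[0,1/2)$ with
$\int w^{-1}\,d\nu\leq c_0$. Let $\mathcal C(B,\nu)$ consist of the laws on
$[0,1]$ with density at most $B$ that agree with $\nu$ on $[0,1/2)$. There is
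a sampler exact on this class such that for each $P$ in it,
\begin{align}
\mean_P[T]&\leq C\beta\ln(B),\label{EQN:first}\\
\mean_P[T]&\leq\tfrac12\beta\ln(\beta)+C_K\beta
\quad\text{if }K\geq1\text{ and }B\leq K\beta.\label{EQN:second}
\end{align}
\end{theorem}

Until Section~\ref{SEC:lower}, $P\in\mathcal C(B,\nu)$. Let $P_+$ be $P$
conditioned on $[1/2,1]$. Since $\nu$ has mass at most $1/2$, $P_+$ has
density at most $2B$, and a sample from it takes at most two draws on average.
Also $\beta\geq1/3$, and the density bound gives $1+\beta\leq2B$.

\subsection{Earlier tools}

A density can be sampled exactly from approximations with known error bounds.
Devroye~\cite{devroye} and Devroye and Neininger~\cite{devroyen} applied this
idea to perpetuities and other fixed point equations. Here it will be applied
to a random density, and the error bounds will be secured in advance by
Huber's linear Bernoulli factory.

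\begin{lemma}[Theorem 1 of \cite{huber}]
\label{LEM:factory}
Let $\lambda>1$ and $\epsilon\in(0,1)$ be known. From a coin with unknown
probability $q\leq(1-\epsilon)/\lambda$ of heads, a coin with probability
$\lambda q$ of heads can be generated using at most $9.5\lambda/\epsilon$
flips on average.
\end{lemma}

\subsection{Forgetting the order of the draws}

For a finite sequence $w=(w_1,\ldots,w_n)$, write
$A(w)=\sum_{j\leq n}w_1\cdots w_j$. Permuting a block of consecutive draws
changes its value of $A$ but not its product. So if the order within blocks is
forgotten, $Y$ becomes a sum of independent terms with known laws. As with the
random iterated function systems of Peres, Simon and
Solomyak~\cite{peres}, the sum turns out to be smooth when there is enough
entropy to offset the contraction.

\begin{lemma}
\label{LEM:block}
Let $W_0,\ldots,W_k$ be iid from $P_+$, and set
\[
\varphi(v)=\frac1{k!}\sum_{\sigma}
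\exp\big(ivA(W_0,W_{\sigma(1)},\ldots,W_{\sigma(k)})\big),
\]
summing over permutations of $\{1,\ldots,k\}$. There is a $V=B^C$ such that
$\mean|\varphi(v)|^2\leq2/k!$ for all $v\geq V$.
\end{lemma}

\begin{proof}
Let $F$ be a nonzero multilinear polynomial with integer coefficients in $r$
iid draws from $P_+$. Then $\prob(|F|<x^r)\leq4rBx$ for $x\in(0,1]$. This is
clear for $r=0$. For $r>0$ write $F=WF_1+F_0$, where $W$ is the last variable.
If $F_1$ is the zero polynomial, apply induction to $F_0$. Otherwise apply it
to $F_1$, and note that when $|F_1|\geq x^{r-1}$, the event $|F|<x^r$ confines
$W$ to an interval of length $2x$.

In the expansion of $\mean|\varphi(v)|^2$, pairs of equal permutations
contribute $1/k!$ in total. Each other pair contributes
$(k!)^{-2}\mean[e^{ivW_0D}]$, where $D$ is a nonconstant multilinear
polynomial in $W_1,\ldots,W_k$ with integer coefficients. Let $\chi$ be the
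characteristic function of $D$, and $D'$ an independent copy of $D$. Then
\begin{align*}
|\mean[e^{ivW_0D}]|^2
&\leq2B\int_0^1|\chi(vw)|^2\,dw
\leq2B\sqrt e\int_{\mathbb R}e^{-w^2/2}|\chi(vw)|^2\,dw\\
&=2B\sqrt{2\pi e}\;\mean[e^{-v^2(D-D')^2/2}]
\leq9B\big(8kBv^{-1/(4k)}+e^{-v/2}\big).
\end{align*}
The last step uses $F=D-D'$, $r=2k$ and $x=v^{-1/(4k)}$. The right side is at
most $(k!)^{-2}$ once $v\geq B^C$.
\end{proof}

\subsection{The tail}

In place of a dominating chain, the method uses an infinite iid sequence from
$P$, called the {\em tail}. Its perpetuity $Y'$ will satisfy known bounds
before most of its entries have been drawn.

Let $n_j=2^{j+4}$ for $j\geq0$. Cut the positions of the tail into consecutive
{\em levels} $j=1,2,\ldots$. Level $j$ has two {\em halves}, each made of $n_j$
{\em blocks} of $k+1$ positions. The total length $L_j$ of the first $j$
levels satisfies $n_j-n_0\leq L_j\leq4(k+1)n_j$.

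Entries below $1/2$ are {\em small}. Since $\nu$ is known, their positions and
values can all be generated for free. The other entries are iid from $P_+$. A
block is {\em clean} if it has no small entry. The {\em content} of a part of
the tail is what results from sorting the last $k$ entries of each of its
clean blocks. Given the content, the orders within clean blocks are
independent and uniform.

Call level $j$ {\em rough} if the small entries of the first $j$ levels have
product less than $2^{-n_j/2}$. By Markov's inequality, this has probability
at most
\[
2^{-n_j/2}(1+c_0)^{L_j}\leq2^{-n_j/4}.
\]
If level $j$ is not rough, then each of its halves has at least $n_j/2$ clean
blocks, and the product of any set of entries from the first $j$ levels is at
least $a^{-n_j}$.

\begin{definition}
Consider a half of a level $j$ that is not rough. Put $n=n_j$, and let $\Phi$
be the characteristic function of its value of $A$ given its content. The half
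is {\em good} if the product of its entries is at most $e^{-n/(8B)}$ and
\[
\int_{Va^n}^{Va^{4n}}|\Phi(v)|\,dv\leq Va^{-6n}.
\]
A level is {\em bad} if it is rough or neither of its halves is good. Let $J$
be the last bad level, with $J=0$ if there is none.
\end{definition}

\begin{lemma}
\label{LEM:good}
Given the small entries, a half of a level $j$ that is not rough fails to be
good with probability at most $q_j=2e^{-n_j/8}$.
\end{lemma}

\begin{proof}
At least $n$ entries come from $P_+$. For each of them, $-\ln(W)\geq1-W$
stochastically dominates $U/(2B)$, where $U\sim\unif([0,1])$. A sum of $n$
iid uniforms is below $n/4$ with probability at most $e^{-n/8}$ by Hoeffding's
inequality. This handles the product.

Next, $\Phi(v)=\prod_r\varphi_r(vb_r)$, where $\varphi_r$ is the conditional
characteristic function of $A$ for block $r$, and $b_r\geq a^{-n}$ is the
product of the earlier entries of the half. Integrate out the blocks from last
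to first, using Lemma~\ref{LEM:block} on the clean ones. This gives
$\mean|\Phi(v)|\leq(2/k!)^{n/4}$ for $v\geq Va^n$. So the integral condition
fails with probability at most $a^{10n}(2/k!)^{n/4}\leq2^{-n/4}\leq e^{-n/8}$.
\end{proof}

Using two halves makes a bad level a conjunction of two rare events. This is
what keeps the total cost of examining infinitely many levels finite.

\begin{lemma}
\label{LEM:lazy}
With at most $C$ draws on average, it is possible to find $J$ and fill in
levels $1,\ldots,J$. Each level $j>J$ can then be filled in on request, with
at most $Cn_j$ draws on average given the past. The completed tail is iid from
$P$, and $\mean[e^{n_J/8}]\leq C$.
\end{lemma}

\begin{proof}
Condition on the small entries, so that the levels are independent. Suppose
level $j$ is not rough, and its halves fail with the unknown probabilities
$q,q'\leq q_j<1/4$. Flip a free coin with probability $4q_j^2$ of heads.
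Almost surely only finitely many levels get heads. For those levels, use
Lemma~\ref{LEM:factory} on independent trial halves to flip coins with
probabilities $q/(2q_j)$ and $q'/(2q_j)$. Declare the level bad if all three
coins are heads. This has the correct probability $qq'$, and the expected
number of trial halves is at most $4q_j^2\cdot19/q_j=76q_j$.

Fill a level declared bad by drawing each half repeatedly until it fails. If
$qq'>0$ this adds $qq'(1/q+1/q')\leq2q_j$ trial halves on average, and
otherwise it never occurs. Fill rough levels directly. Fill any other level by
drawing both halves repeatedly until at least one is good, which takes at most
two attempts on average. In each case the level has the correct conditional
law.

A trial half takes at most $Cn_j$ draws on average, and
$\sum_jn_jq_j<\infty$. Finally, level $j$ is bad with probability at most
$5\cdot2^{-n_j/4}$. This bounds $\mean[e^{n_J/8}]$, and hence the remaining
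cost of filling levels $1,\ldots,J$.
\end{proof}

Let $A'_j$ be the value of $A$ on the first $j$ levels, and $\Pi'_j$ the
product of their entries. For a large enough absolute constant $C_0$, set
\[
D_j=C_0(n_j+B),\qquad d_j=\Pi'_jD_j,\qquad\Lambda=V^2a^{8n_J}.
\]

\begin{lemma}
\label{LEM:bounds}
For $j\geq J$, $0\leq Y'-A'_j\leq d_j$. Given the content of the whole tail,
$Y'$ has a $\Lambda$-Lipschitz density $f$ that vanishes outside $[0,2D_J]$.
\end{lemma}

\begin{proof}
Each level after $J$ has a good half, so
\[
\frac{Y'-A'_j}{\Pi'_j}\leq2(k+1)\Big(n_{j+1}+
\sum_{i\geq j+2}n_ie^{-n_{i-1}/(8B)}\Big)\leq D_j.
\]
In particular, $Y'\leq L_J+D_J\leq2D_J$.

Let $\Psi$ be the conditional characteristic function of $Y'$. For $j>J$ and
$n=n_j$, a good half of level $j$ gives $|\Psi(u)|\leq|\Phi(ub)|$, where
$b\in[a^{-n},1]$ is the product of the entries before that half. Hence
\[
\int_{Va^{2n}}^{Va^{4n}}u|\Psi(u)|\,du
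\leq Va^{4n}\cdot a^n\cdot Va^{-6n}=V^2a^{-n}.
\]
These intervals cover $[Va^{4n_J},\infty)$, so
$\int_0^\infty u|\Psi(u)|\,du\leq\Lambda/2+V^2\leq\Lambda$. Fourier inversion
finishes the proof.
\end{proof}

\subsection{The new method}

The algorithm begins with a {\em head} of ordinary draws $W_1,\ldots,W_\tau$,
where $\tau$ is the first $n$ with $\Pi_n\leq B^{-1/2}$. With
$X=A(W_1,\ldots,W_\tau)/\Pi_\tau$ and an independent tail,
\[
Y\sim\Pi_\tau(X+Y').
\]
The content of the head is what results from sorting its first $\tau-1$
entries. The event $\{\tau=n\}=\{\Pi_{n-1}>B^{-1/2}\geq\Pi_n\}$ is symmetric
in those entries, so their order is uniform given the content. Therefore the
conditional law $\mu$ of $X$ is known to the sampler.

Given all contents, $X+Y'$ has density $p=\mu*f$. To bound it from below, let
$\mu_j$ be the conditional law of $A'_j$, and let
$\kappa_h(x)=(h-|x|)^+/h^2$. For $j\geq J$ and $h\in(0,1]$, define
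\[
g_{j,h}(y)=\min_{0\leq z\leq d_j}(\mu*\mu_j*\kappa_h)(y-z)
-\Lambda h\,(\mu*\ind_{[-1,2D_J+1]})(y).
\]
Let $g_{J-1}=0$ and $g_j=\max\{g_{j-1},\sup_hg_{j,h}\}$. Then $g_j$ is known
once the first $j$ levels are filled. The procedure is as follows.

\begin{enumerate}
\item Draw the head.
\item Use Lemma~\ref{LEM:lazy} to find $J$ and fill the first $J$ levels of
the tail. Set $j\leftarrow J$ and draw $U\sim\unif([0,1])$.
\item While $\int g_j<U$, set $j\leftarrow j+1$ and fill level $j$.
\item Draw $Z$ with density proportional to $g_j-g_{j-1}$, and return
$\Pi_\tau Z$.
\end{enumerate}

For the analysis, put $\delta_j=1-\int g_j$, $M=\Lambda(2D_J+2)$, and
\[
\Delta(\mu,h,d)=1-\int\min_{0\leq z\leq d}(\mu*\kappa_h)(y-z)\,dy.
\]
Note that $\Delta$ lies in $[0,1]$, is convex in $\mu$, and is unchanged by
translating $\mu$. For $\phi=\mu*\kappa_h$, the minimum is at least
$\phi(y)-\int_{y-d}^y|\phi'|$. So
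\begin{equation}
\label{EQN:variation}
\Delta(\mu,h,d)\leq d\,\|(\mu*\kappa_h)'\|_1\leq2d/h.
\end{equation}

\begin{lemma}
\label{LEM:exact}
For $j\geq J$ and $h\in(0,1]$,
\[
\delta_j\leq\Delta(\mu,h,d_j)+Mh\qquad\text{and}\qquad
\delta_j\leq3\sqrt{Md_j}.
\]
The algorithm is exact for $P$.
\end{lemma}

\begin{proof}
Since $\mu*\mu_j$ is a mixture of translates of $\mu$, integrating $g_{j,h}$
gives the first bound. The second is trivial if $d_j>M$, and otherwise follows
from~\eqref{EQN:variation} with $h=\sqrt{d_j/M}$. For $j>J$ it holds that
$d_j\leq D_je^{-n_j/(8B)}$. So $\delta_j\to0$ and the algorithm terminates.

By Lemma~\ref{LEM:bounds},
$f\geq f*\kappa_h-\Lambda h\ind_{[-1,2D_J+1]}$. Also $p*\kappa_h$ is the
convolution of $\mu*\mu_j*\kappa_h$ with a law on $[0,d_j]$. Together these
give $g_{j,h}\leq p$, so $g_j$ increases to $p$ almost everywhere. Now imagine
that every level has been filled, whether requested or not, and condition on
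the head and the tail. Then $Z$ has density $\sum_j(g_j-g_{j-1})=p$, which is
the density of $X+Y'$ given the contents. Averaging gives $\Pi_\tau Z\sim Y$.
\end{proof}

\section{The run time}
\label{SEC:runtime}

Since $1-w\leq-\ln(w)$, the head satisfies
$\sum_{i\leq\tau}(1-W_i)\leq\frac12\ln(B)+1$. Wald's identity gives
\begin{equation}
\label{EQN:head}
\mean[\tau]\leq(1+\beta)(\tfrac12\ln(B)+1).
\end{equation}
For $j\geq J$, level $j+1$ is requested only when $U>1-\delta_j$. So by
Lemma~\ref{LEM:lazy},
\begin{equation}
\label{EQN:cost}
\mean[T]\leq\mean[\tau]+C+C\sum_{j\geq0}n_je_j,
\qquad e_j=\mean[\delta_j\ind(j\geq J)].
\end{equation}

\begin{lemma}
\label{LEM:crude}
There is an absolute constant $\alpha\in(0,1/2]$ with
$\mean[M^{2\alpha}]\leq CB$. Moreover, $\mean[d_j]$ and $e_j$ are both at most
$CBe^{-cn_j/\beta}$.
\end{lemma}

\begin{proof}
The first claim follows from $M\leq B^Ce^{Cn_J}$ and Lemma~\ref{LEM:lazy}.
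Next, $\mean[d_j]=\rho^{L_j}D_j\leq C(n_j+B)e^{-n_j/(1+\beta)}$, which has the
stated form because $1+\beta\leq\min\{2B,4\beta\}$. Finally,
$\delta_j\leq\min\{1,3\sqrt{Md_j}\}\leq3(Md_j)^\alpha$. The Cauchy--Schwarz
and Jensen inequalities give
$e_j\leq3\,\mean[M^{2\alpha}]^{1/2}\,\mean[d_j]^\alpha$.
\end{proof}

This will be enough for~\eqref{EQN:first}. For the sharp constant, it must be
shown that reordering the head smooths $Y$ at the scale $\sqrt\beta$. The
proof uses a consequence of theorems of Rogozin and Ball
(see~\cite{rudelsonv}): a sum of $r$ independent random variables with
densities at most $b$ has density at most $b\sqrt{2/r}$.

Call an entry {\em high} if it is at least $1-2/\beta$. By Markov's inequality
this has probability at least $1/2$. Given $x=(x_1,\ldots,x_{2\ell})$, form
$x^*$ by exchanging $x_i$ and $x_{i+\ell}$ for every $i\leq\ell$ such that both
are high. This map is an involution. It preserves the product of the entries
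and the law of an iid sequence.

\begin{lemma}
\label{LEM:swap}
Suppose $B\leq K\beta$. Let $x$ have $2\ell$ iid entries from $P$, and put
$\Xi=A(x)-A(x^*)$ and $s=\ell^{3/2}/\beta$. There are
$\epsilon_0,\gamma\in(0,1)$, depending only on $K$, such that for
$1\leq\ell\leq\epsilon_0\beta$,
\[
\mean|\Xi|\leq2s,\qquad\text{and}\qquad
\mean[\cos^2(v\Xi)]\leq1-\gamma\quad\text{if }2^{-12}\leq vs\leq2^{-8}.
\]
When $\ell=1$, the last bound holds for all $vs\geq2^{-12}$.
\end{lemma}

\begin{proof}
Condition on the set $H$ of indices $i\leq\ell$ at which an exchange occurs,
and on the entries that do not move. The other $2|H|$ entries are iid, with
density at most $2B$ on an interval of length $2/\beta$. Let $\eta$ be
$4\ell/\beta$ plus the sum of $1-x_i$ over the entries that do not move. Then
$\sum_i(1-x_i)\leq\eta$ for all possible values of the moving entries, and
$\mean[\eta]\leq6\epsilon_0$.

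Let $A_0(x)=\sum_i(2\ell-i+1)x_i$. The derivative $\partial A/\partial x_i$ is
a sum of $2\ell-i+1$ products, each in $[1-\eta,1]$. So the partial
derivatives of $A-A_0$ have size at most $2\ell\eta$, and the Efron--Stein
inequality bounds the conditional variance of $(A-A_0)(x)$ by $8\eta^2s^2$.
Since $x^*$ has the same conditional law as $x$,
\[
\mean|\Xi-\Xi_0|\leq6s\,\mean[\eta]\leq36\epsilon_0s,
\quad\text{where }\Xi_0=A_0(x)-A_0(x^*)=\ell\sum_{i\in H}(x_i-x_{i+\ell}).
\]
Also $\mean[\Xi_0^2]\leq2s^2$. So $\mean|\Xi|\leq2s$ for small $\epsilon_0$.

Since $\mean|H|\geq\ell/4$, it holds that $\prob(|H|\geq\ell/8)\geq1/8$. On
that event, $\Xi_0/\ell$ has conditional density at most $2B\sqrt{8/\ell}$.
Hence $\prob(|\Xi_0|\geq s/(24K))\geq1/16$. For small $\epsilon_0$, Markov's
inequality gives each of the events $|\Xi-\Xi_0|>s/(48K)$ and $|\Xi|>128s$
probability at most $1/64$. So with probability at least $1/32$,
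\[
s/(48K)\leq|\Xi|\leq128s.
\]
In that case $2^{-12}/(48K)\leq|v\Xi|\leq1/2$, which proves the cosine bound.

Now let $\ell=1$ and $v\geq2^{-12}\beta$. With probability at least $1/4$ both
entries are high, and then $\Xi=x_1-x_2$. Let $\theta=2^{-17}/K$. Given $x_2$,
the high values of $x_1$ that put $v\Xi$ within $\theta$ of $\pi\mathbb Z$
have total length at most
$(2v/(\pi\beta)+2)(2\theta/v)\leq2^{15}\theta/\beta$. Their conditional
probability is at most $1/2$. So
$\mean[\cos^2(v\Xi)]\leq1-\sin^2(\theta)/8$.
\end{proof}

\begin{lemma}
\label{LEM:smooth}
Suppose $B\leq K\beta$, and let $h=B^{-1/\alpha}$. For every fixed $d\geq0$,
\[
\mean[\Delta(\mu,h,d)]\leq C_K\big((d/\beta)^{2/5}+\beta^{-1/4}\big).
\]
\end{lemma}

\begin{proof}
Let $\epsilon=\max\{(d/\beta)^{2/5},\beta^{-1/4}\}$. As $\Delta\leq1$, assume
that $\epsilon\leq\epsilon_0$ and that $\beta$ is large in terms of $K$. Let
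$4^I$ be the largest power of 4 not above $\epsilon\beta$. For $0\leq i\leq I$
put $\ell_i=4^{I-i}$ and $s_i=\ell_i^{3/2}/\beta=8^{-i}s_0$. Then
\[
1\leq\epsilon^{3/2}\sqrt\beta/8\leq s_0\leq\sqrt\beta,
\qquad I+1\geq\tfrac12\ln(\beta).
\]
Let $m$ be an integer, depending only on $K$, that is chosen below. Extend the
head to an infinite iid sequence. From its start, mark off consecutive
segments, using $m(i+1)$ segments of length $2\ell_i$ for each $i$. Their
total length is $N\leq4m\epsilon\beta$. Let
$G=\{\Pi_N\geq1/2,\ W_\tau\geq B^{-3}\}$. Markov's inequality
and~\eqref{EQN:head} give
\[
\prob(G^c)\leq\frac{2N}{1+\beta}+\mean[\tau]\,\prob(W<B^{-3})\leq C_K\epsilon.
\]
On $G$, $\tau>N$ and $B^{-4}\leq\Pi_\tau\leq B^{-1/2}$.

Reveal the unordered pair $\{x,x^*\}$ for each segment $x$, together with all
draws after position $N$. This determines whether $G$ occurs. If it does not,
reveal everything. In both cases the content of the head has been revealed. So
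by convexity, $\mu$ may be replaced by the law of $X$ given this information.

On $G$, the conditional law $\mu'$ of $\Pi_\tau X$ is that of a constant plus
$\sum_r\pm b_r\Xi_r/2$, with independent fair signs. Here $\Xi_r$ is the value
of $\Xi$ for segment $r$, and $b_r\in[1/2,1]$ is the product of the draws
before it. Let $\phi=\mu'*\kappa_{h\Pi_\tau}$.
Rescaling~\eqref{EQN:variation} gives
\begin{equation}
\label{EQN:rescale}
\mean[\Delta(\mu,h,d)]\leq\prob(G^c)+dB^{-1/2}\,\mean[\|\phi'\|_1\ind_G].
\end{equation}

The characteristic function of $\mu'$ satisfies
\[
|\hat\mu'(u)|^2\ind_G\leq\prod_r\cos^2(ub_r\Xi_r/2)\,\ind(b_r\geq1/2).
\]
Put $u_i=2^{-7}/s_i=8^iu_0$, and integrate out the segments from last to
first. By Lemma~\ref{LEM:swap}, the mean of this product is at most
$(1-\gamma)^{m(i+1)}$ for $u_i/8\leq|u|\leq u_i$, and at most
$(1-\gamma)^{m(I+1)}$ for $|u|\geq u_I$. On $G$, the characteristic function
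of $\kappa_{h\Pi_\tau}$ is at most $\min\{1,4/(h_0u)^2\}$, where
$h_0=hB^{-4}$. So Plancherel's identity gives
\[
\mean[\|\phi'\|_2^2\ind_G]\leq C\Big(u_0^3
+\sum_{i=0}^Iu_i^3(1-\gamma)^{m(i+1)}+h_0^{-3}(1-\gamma)^{m(I+1)}\Big).
\]
Since $h_0\geq\beta^{-C}$ and $I+1\geq\frac12\ln(\beta)$, a large enough $m$
makes this at most $Cs_0^{-3}$.

The function $\phi$ is supported on an interval of length at most
$2+\sum_r|\Xi_r|$, and this quantity has mean at most $C_Ks_0$. Two uses of
Cauchy--Schwarz give $\mean[\|\phi'\|_1\ind_G]\leq C_K/s_0$. Hence the last
term of~\eqref{EQN:rescale} is at most
$C_K\epsilon^{-3/2}d/\beta\leq C_K\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:upper}]
With $c$ as in Lemma~\ref{LEM:crude}, let $n^*=2\beta\ln(B)/c$. The terms of
the sum in~\eqref{EQN:cost} with $n_j>n^*$ total at most
$C\sum_jn_je^{-cn_j/(2\beta)}\leq C\beta$. The others total at most $2n^*$.
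With~\eqref{EQN:head}, this proves~\eqref{EQN:first}.

Now suppose $B\leq K\beta$, so that
$\mean[\tau]\leq\frac12\beta\ln(\beta)+C_K\beta$. For $h=B^{-1/\alpha}$,
\[
\mean[\min\{1,Mh\}]\leq h^{2\alpha}\mean[M^{2\alpha}]\leq C/B.
\]
The head is independent of $d_j$. So Lemmas~\ref{LEM:exact},
\ref{LEM:crude} and~\ref{LEM:smooth}, with Jensen's inequality, give
$e_j\leq C_K(e^{-2cn_j/(5\beta)}+\beta^{-1/4})$. The terms with
$n_j\leq n^*$ therefore total at most
$C_K(\beta+\beta^{-1/4}n^*)\leq C_K\beta$, which
proves~\eqref{EQN:second}.
\end{proof}

For Theorem~\ref{THM:vervaat}(b), take $B=\beta$ and let $\nu$ be the
restriction of $P_\beta$ to $[0,1/2)$. Then
$\int w^{-1}\,d\nu=2^{1-\beta}\beta/(\beta-1)\leq c_0$ for large $\beta$, and
\eqref{EQN:second} applies with $K=1$.

For Theorem~\ref{THM:general}(b), take $\nu=0$ and let $K\geq1$ be the constant
in~\eqref{EQN:first}. If $K\beta\leq B$, then~\eqref{EQN:first} is at most
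$B\ln(B)$. Otherwise use~\eqref{EQN:second} and $\beta\leq2B$.

\section{The lower bounds}
\label{SEC:lower}

All three bounds start from a change of measure of the kind used in sequential
analysis~\cite{wald}. For related lower bounds on Bernoulli factories,
see~\cite{huber,mendo}.

Suppose that a sampler is exact for $P$ and $Q$, and that
$Q(dw)\geq r(w)P(dw)$ with $r\geq0$. The event $T=n$ and the output on that
event depend only on the first $n$ draws and the free randomness. Summing over
$n$ gives, for every measurable $\psi\geq0$,
\begin{equation}
\label{EQN:change}
\mean_P[r(W_1)\cdots r(W_T)\,\psi(\hat Y)]\leq\mean_Q[\psi(Y)].
\end{equation}

\subsection{Rare drops}

One unusually low draw anywhere in the first $\frac12\beta\ln(\beta)$
positions moves $Y$ by at least the order of its standard deviation. The next
lemma shows that a sampler must read about that many draws to account for this.

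\begin{lemma}
\label{LEM:drop}
Let $P$ have $\beta\geq7$ and $\var(W)\leq K^2/\beta^2$, where $K\geq1$. Let
$P_-$ be a law on $[0,3/4]$ that is stochastically smaller than $P$. Every
sampler exact for $P$ and for $Q=\rho P+(1-\rho)P_-$ has
\[
\mean_P[T]\geq\tfrac12\beta\ln(\beta)-\beta\ln(224K^3).
\]
\end{lemma}

\begin{proof}
Under $P$, the identity $Y\sim W(1+Y)$ gives
\[
\var(Y)=\frac{(1+\beta)^2\var(W)}{1-\mean[W^2]}
\leq(1+\beta)^3\var(W)\leq2K^2\beta.
\]
Fix $t\geq1$ and put $x=\rho^{t-1}$. Write $Y=S_1+W_tS_2$, where $S_1$ and
$S_2$ are increasing functions of the other draws and
$\mean[S_2]=(1+\beta)x$. Let $Y_t=S_1+\frac34S_2$. Since $\rho\geq7/8$ and
$S_1,S_2$ have nonnegative covariance,
\[
\mean[Y_t]\leq\beta-\beta x/8,\qquad
\var(Y_t)\leq\var(S_1+\rho S_2)\leq\var(Y).
\]
Let $\psi(y)=(1+(\beta-y)^+/\sqrt\beta)^{-2}$, which is nondecreasing. By
Chebyshev's inequality, $Y_t>\beta-\beta x/16$ with probability at most
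$512K^2/(\beta x^2)$. Otherwise $\psi(Y_t)\leq256/(\beta x^2)$. So
\[
\mean[\psi(Y_t)]\leq F(x),\qquad F(x)=\min\{1,768K^2/(\beta x^2)\}.
\]

To get draws from $Q$, independently replace each $W_i$, with probability
$1-\rho$, by a coupled draw from $P_-$ that is no larger. If the first
replacement is at $t$, the resulting perpetuity is at most $Y_t$. Since $F$ is
nonincreasing,
\[
\mean_Q[\psi(Y)]\leq\sum_{t\geq1}(\rho^{t-1}-\rho^t)F(\rho^{t-1})
\leq\int_0^1F(x)\,dx\leq\frac{56K}{\sqrt\beta}.
\]
On the other hand, $\mean_P[(\beta-Y)^+]\leq\frac12\sqrt{\var(Y)}\leq
K\sqrt\beta$, so $\mean_P[\ln\psi(Y)]\geq-2\ln(2K)$.
Apply~\eqref{EQN:change} with $r=\rho$, followed by Jensen's inequality:
\[
\mean_P[T]\ln(\rho)-2\ln(2K)\leq\ln(56K/\sqrt\beta).
\]
The result follows from $\ln(1/\rho)\leq1/\beta$.
\end{proof}

For $B\geq4$, a nonempty class $\mathcal C(B,\nu)$ is convex and has a
stochastically smallest member $P_-$. It is formed by adding to $\nu$ the
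density $B$ on an interval that starts at $1/2$, so it lives on $[0,3/4]$.
(This does not use the integral condition on $\nu$.) The Vervaat law has
$\var(W)=\beta/((\beta+2)(\beta+1)^2)\leq\beta^{-2}$, and $\ln(224)<6$. This
proves Theorem~\ref{THM:vervaat}(a).

The law $\unif([1-1/B,1])\in\mathcal C_B$ has $\beta=2B-1$ and
$\var(W)=1/(12B^2)\leq\beta^{-2}$. This gives the second claim of
Theorem~\ref{THM:general}(a).

\subsection{Draws close to one}

\begin{lemma}
If a sampler is exact on $\mathcal C_B$, then under every $P\in\mathcal C_B$,
with probability 1,
\[
\Pi_T\leq20\hat Y/B.
\]
\end{lemma}

\begin{proof}
For $s>0$, let $Q_s$ be $\frac12w^sP(dw)$ with the missing mass spread
uniformly over $[1-2/B,1]$. Then $Q_s\in\mathcal C_B$ and
$\mean_{Q_s}[W^{-s}]\leq2(1-2/B)^{-s}$. Let $n=\lfloor B\rfloor$. Since
$Y\geq n\Pi_n$ and $(1-2/B)^{-n}\leq16$, it follows that
$\mean_{Q_s}[Y^{-s}]\leq2^n(16/n)^s$. So by~\eqref{EQN:change},
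\[
\mean_P\Big[2^{-T}\Big(\frac{n\Pi_T}{16\hat Y}\Big)^s\Big]\leq2^n.
\]
Letting $s\to\infty$ forces $n\Pi_T\leq16\hat Y$ almost surely, and
$n\geq4B/5$.
\end{proof}

Wald's identity and Jensen's inequality now give
\[
\mean_P[T]\,\mean[-\ln(W)]=\mean_P[-\ln(\Pi_T)]\geq\ln(B/(20\beta)).
\]
On $[1/2,1]$, $-\ln(w)\leq2\ln(2)(1-w)$, so
$\mean[-\ln(W)]\leq1/(0.7\beta)$. This completes the proof of
Theorem~\ref{THM:general}.

\subsection{Draws close to zero}

The last bound sends the weight of the observed values to zero and compares
powers of that weight. This device goes back to Keane and
O'Brien~\cite{keaneo}. Yan et al.~\cite{yan} use it to show that exact
powering of a discrete law must wait for a collision.

\begin{proof}[Proof of Theorem~\ref{THM:small}]
Let $\epsilon=4/B$ and $P=\unif([0,\epsilon])$. Extend $A$ to infinite
sequences in $[0,\epsilon]$. It is continuous in the product topology and at
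most $2\epsilon$.

Let $R,S\subseteq[0,\epsilon]$ be finite unions of closed intervals with
endpoints in $\epsilon\mathbb Q$, where $R$ has length at least $\epsilon/2$.
Let $F_n$ be the compact set of values of $A$ on sequences in $R\cup S$ with
at most $n$ entries outside $R$. For $\eta\in(0,1)$, let $Q$ be $\eta\ind_SP$
with the missing mass spread uniformly over $R$. Its density is at most
$3/\epsilon\leq B$.

Fix $\delta>0$. Under $Q$, the value $Y$ can be farther than $\delta$ from
$F_n$ only if more than $n$ of the first $N$ draws lie outside $R$, where $N$
does not depend on $\eta$. So~\eqref{EQN:change} gives
\[
\eta^n\,\prob_P\big(T=n,\ W_1,\ldots,W_n\in S,\
\operatorname{dist}(\hat Y,F_n)>\delta\big)\leq\binom N{n+1}\eta^{n+1}.
\]
Letting $\eta\to0$ shows that this probability is zero. There are countably
many triples $(n,R,S)$. Shrink $S$ to the set of observed values and use
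compactness to conclude the following. Almost surely, for every such $R$,
$\hat Y=A(w)$ for a sequence $w$ with at most $T$ entries outside $R$, each of
them an observed value.

Suppose that $T+1<B/16$ and that any two observed values are more than
$2\epsilon^2$ apart. Set $y_1=\hat Y$. As long as $i\leq T$ and the interval
$[y_i-2\epsilon^2,y_i]$ contains an observed value $x$, which is then unique,
set $y_{i+1}=y_i/x-1$. This defines at most $T+1$ intervals, of total length
less than $\epsilon/2$. Choose $R$ disjoint from all of them.

Take the sequence $w$ for this $R$, and let $j\leq T+1$ be the first index with
$w_j\in R$. Note that
\[
A(w_i,w_{i+1},\ldots)=w_i\big(1+A(w_{i+1},w_{i+2},\ldots)\big)
\in[w_i,w_i+2\epsilon^2].
\]
By induction, this value is $y_i$ for each $i\leq j$. So $w_j$ lies in the
$j$th interval, a contradiction.

Hence almost surely either $T+1\geq B/16$, or two observed values are within
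$2\epsilon^2$ of each other. Take $n=\lfloor\sqrt B/4\rfloor$, so that
$n+1<B/16$. The first $n$ draws contain such a pair with probability at most
$2n^2\epsilon\leq1/2$. Therefore $\prob_P(T>n)\geq1/2$, and
$\mean_P[T]\geq(n+1)/2\geq\sqrt B/8$.
\end{proof}

\end{document}
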